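\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vsg}{\varsigma}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tb}{\textbf}
\newcommand{\pend}{\hfill$\blacksquare$}
\newcommand{\st}[1]{\medskip\noindent\textbf{#1}~}

\begin{document}

\title{Minimax bias regression in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trimmed regression estimators such as LTS and LST are meant to be robust, efficient and computable in high dimensions, all at once. The strongest form of robustness is to have the least possible maximum bias. With normal carriers and errors, and a fraction $\ep$ of gross errors, no estimator has maximum bias below $\sigma\tan\{\pi\ep/(2(1-\ep))\}$.

We show that, when the covariance of the carriers is known, this bound is attained in polynomial time. To any prescribed accuracy, a number of observations proportional to the dimension suffices. One estimator attains the bound at every $\ep<1/2$ without knowing $\ep$ or $\sigma$. It allows arbitrary leverage points, and on clean data it coincides with least squares with high probability.

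The same method estimates a $p$-dimensional normal mean with the maximum bias of the univariate median, which is also the least possible. Earlier polynomial-time guarantees lose a constant factor in both problems.

\medskip\noindent\tb{Running title:} minimax bias in polynomial time.
\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{model}
y_i=x_i'\beta_0+\sigma e_i,\qquad i=1,\dots,n,
\end{equation}
with carriers $x_i\in\R^p$ and unknown $\beta_0\in\R^p$ and $\sigma>0$. The least squares (LS) estimator is optimal for normal errors, but a single bad observation can ruin it. The least median of squares (LMS) and least trimmed squares (LTS) estimators of Rousseeuw (1984) withstand almost $50\%$ contamination. They are inefficient, and they are hard to compute when $p$ is large.

Zuo and Zuo (2022) (ZZ22) proposed trimming the residuals by their outlyingness before squaring them, which gives the LST estimator. Their goal was a procedure with a $50\%$ breakdown point, high efficiency and a fast algorithm for high-dimensional data. Their algorithms are approximations without an error guarantee, and they list a non-asymptotic error analysis among the open problems.

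A breakdown point only says that the error stays finite. Its size is described by the \emph{maximum bias}, the largest limiting error that a fraction $\ep$ of outliers can cause. Huber (1964) proved that the median minimizes the maximum bias for univariate normal location. For regression through the origin on one carrier, the median of the ratios $y_i/x_i$ plays this role (Martin, Yohai and Zamar (1989) (MYZ89)). The resulting values are lower bounds in every dimension; see He and Simpson (1993).

\st{Example 1.1} Let carriers and errors be standard normal. The table compares the lower bound with the maximum bias of LMS, found in MYZ89.
\begin{center}
\begin{tabular}{lccc}
$\ep$ & 0.05 & 0.10 & 0.20\\ \hline
lower bound $\tan\{\pi\ep/(2(1-\ep))\}$ & 0.083 & 0.176 & 0.414\\
LMS & 0.53 & 0.83 & 1.5
\end{tabular}
\end{center}
The gap is not peculiar to LMS. Estimators that minimize a monotone scale of the residuals have maximum bias of order at least $\sqrt\ep$ (Yohai and Zamar (1993)). Projection estimators come within a factor of about two of the bound (Maronna and Yohai (1993); Adrover and Yohai (2002) for location). They require a search over all directions, for which no polynomial-time method is known. \pend

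\medskip
Polynomial-time estimators for high dimensions began with Diakonikolas et al.\ (2016) and Lai, Rao and Vempala (2016). Two later papers are closest to ours. Diakonikolas et al.\ (2018) (DKK18) estimate a normal mean with an error that is optimal up to a factor $\sqrt2$ as $\ep\to0$. Diakonikolas, Kane, Pensia and Pittas (2023) (DKPP23) obtain error $O(\ep)$ for small $\ep$, both for the mean and for regression with standard normal carriers, in almost linear time. For the mean, filtering is also known to reach breakdown point $1/2$, with a larger error (Zhu, Jiao and Steinhardt (2022)). We know of no earlier polynomial-time estimator that attains the lower bound at any fixed $\ep\in(0,1/2)$ as $p$ grows.

How much bias, then, must be paid for computability? We prove that in these two models \emph{none need be paid}. This holds at every contamination level, with a sample size linear in $p$, and without loss of efficiency at the model.

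The reason is a comparison between two kinds of contamination. An algorithm can examine a subspace of bounded dimension exhaustively. In the remaining directions it can inspect first and second moments. Outliers can hide from such an inspection, but we show that hiding uses up at least as many outliers as the contamination behind the classical lower bound. The same is true of every mixture of the two strategies. To use this fact we need a subspace outside which the first two \emph{conditional} moments of the data look normal. A new trimming scheme, based on a martingale, produces one.

Section 2 states the main results. Section 3 compares the two kinds of contamination. Section 4 introduces the trimming scheme. Section 5 gives the algorithms, and Section 6 discusses their scope. The longer proofs are in the Appendix.

\section{Maximum bias and the main results}

\subsection{Models and the lower bound}

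We treat two models together. Write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function.
\begin{itemize}
\item[\tb{(M1)}] \emph{Regression.} Model (\ref{model}) holds, with $x_i\sim\mathcal N(0,I_p)$ and $e_i\sim\mathcal N(0,1)$ independent.
\item[\tb{(M2)}] \emph{Location.} $x_i\sim\mathcal N(\beta_0,I_p)$. Here $\sigma=1$, and LS means the sample mean.
\end{itemize}
A known covariance matrix $\Sigma$ is reduced to $I_p$ by a change of coordinates. For $b\ge0$ put
\[
G(b)=1+\frac2\pi\arctan b\ \text{ in (M1)},\qquad G(b)=2\Phi(b)\ \text{ in (M2)}.
\]
For $0\le\ep<1/2$ let $B(\ep)$ solve $(1-\ep)G(B(\ep))=1$. Thus
\begin{equation}\label{B}
B(\ep)=\tan\frac{\pi\ep}{2(1-\ep)}\ \text{ in (M1)},\qquad
B(\ep)=\Phi^{-1}\Big(\frac1{2(1-\ep)}\Big)\ \text{ in (M2)}.
\end{equation}

In Huber's \emph{gross-error model} the observations are drawn independently from $(1-\ep)P+\ep H$, where $P$ is the model distribution and $H$ is arbitrary. The following bound is the classical one.

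\st{Proposition 2.1} Let $0\le b<B(\ep)$ and let $p=p_n\ge1$ be arbitrary. In the gross-error model every estimator satisfies
\[
\liminf_{n\to\infty}\ \sup_{\beta_0,\sigma,H}\ \Pr\big(|\wh\beta-\beta_0|\ge b\sigma\big)\ge 1/2 .
\]

\st{Proof:} Let $f_\pm$ be the model densities for $\sigma=1$ and $\beta_0=\pm bu$, with $|u|=1$. Then $\int\max(f_+,f_-)=G(b)<1/(1-\ep)$. Hence the density $\max(f_+,f_-)/G(b)$ lies in the gross-error neighborhoods of both $f_+$ and $f_-$. Every point of $\R^p$ is at distance at least $b$ from $bu$ or from $-bu$. \pend

\subsection{Attaining the bound}

Our estimator tolerates a stronger kind of contamination, the addition model of Donoho and Huber (1983). An adversary sees $n_0$ independent \emph{clean} observations, adds $m$ arbitrary points and reorders the sample. We put $n=n_0+m$ and $\ep=m/n$. Cost is measured in arithmetic operations, and a symmetric $p\times p$ eigenproblem is charged $O(p^3)$.

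\st{Theorem 2.1} Fix $\ep_0\in(0,1/2)$ and $\delta>0$. In each of (M1) and (M2) there are a constant $C=C(\ep_0,\delta)$ and a randomized estimator $\wh\beta$, which uses neither $\ep$ nor $\sigma$, with the following property. If $p\ge1$ and $n_0\ge Cp$, then with probability at least $1-Ce^{-n_0/C}$, for every contamination with $\ep\le\ep_0$:

\tb{(i)} $|\wh\beta-\beta_0|\le\{B(\ep)+\delta\}\,\sigma$.

\tb{(ii)} If $m=0$, then $\wh\beta$ equals the LS estimator.

\tb{(iii)} The computation takes at most $Cn^2p^2\,\mathcal L$ operations. In (M2), $\mathcal L=\log(2p)$. In (M1), $\mathcal L=\log(2+|\beta_{\rm init}-\beta_0|/\sigma)$, where $\beta_{\rm init}$ is an arbitrary starting value.

\st{Proof:} See the Appendix. \pend

\st{Corollary 2.1} Let $n/p\to\infty$. There is one sequence of estimators such that, in the gross-error model, for every $\ep\in[0,1/2)$ and every $b>B(\ep)$,
\[
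\sup_{\beta_0,\sigma,H}\Pr\big(|\wh\beta-\beta_0|>b\sigma\big)\to0 .
\]
With probability tending to one, it is computed in $O(n^2p^2\mathcal L\log n)$ operations, and it equals LS when $\ep=0$.

\st{Proof:} Use Theorem 2.1 with $\ep_0=1/2-1/k$ and $\delta=1/k$. Let $k=k_n\to\infty$ so slowly that eventually $C\le\min\{\log n,\,n/(2p)\}$. Condition on which observations are clean. The contaminated fraction tends to $\ep$ in probability, and $B$ is continuous. \pend

\st{Remarks 2.1}

\tb{(I)} By Proposition 2.1, the estimator in the corollary has the smallest possible asymptotic maximum bias at all contamination levels simultaneously. In particular, its asymptotic addition breakdown point is $50\%$. Its efficiency at the model is $100\%$.

\tb{(II)} With $\beta_{\rm init}$ equal to the LS fit, the estimator in (M1) is regression equivariant, and it is equivariant under positive rescaling of $y$. With $\beta_{\rm init}=0$, the bound on the cost does not depend on the size of the outliers. \pend

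\section{Visible and hidden contamination}

Until the end of Section 5.1 we work with a local problem, in which a preliminary estimate has been subtracted. An observation is a pair $(x,r)\in\R^p\times\R$. Its clean distribution $P_{\Delta,\sigma}$ is given by
\[
\text{(M1)}\quad x\sim\mathcal N(0,I_p),\ \ r=x'\Delta+\sigma e;\qquad\quad
\text{(M2)}\quad x\sim\mathcal N(\Delta,I_p),\ \ r=0,\ \ \sigma=1 .
\]
For a subspace $U\subset\R^p$, write $x_U$ for the projection of $x$ on $U$. For a unit vector $v$, write $x_v=x'v$. We call $(x_U,r)$ the \emph{visible} part of the observation.

\subsection{The cost of hiding}

A \emph{candidate} is a triple $\theta=(a,h,\vsg)$ with $a\in U$, $h\ge0$ and $\vsg>0$; in (M2), $\vsg=1$. It stands for the parameters $\Delta=a+hv$ and $\sigma=\vsg$, where $v\perp U$ is an unspecified unit vector. The joint law $P_\theta$ of $(x_U,r,x_v)$ does not depend on the choice of $v$. (If $U=\R^p$, regard $v$ as an extra coordinate.) The distance from $c\in U$ to the candidate is
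\[
\|c-\theta\|=(|c-a|^2+h^2)^{1/2}.
\]
Define
\[
\Gamma_\theta=E_\theta\left[\begin{pmatrix}1&x_v\\x_v&x_v^2\end{pmatrix}\,\middle|\,x_U,r\right],\qquad
\Lambda_\theta=\lambda_{\max}(\Gamma_\theta),\qquad
Q_\theta(A)=E_\theta[\Lambda_\theta\one_A],
\]
where $A\subset U\times\R$.

To see the role of $Q_\theta$, suppose that a measure $D$ dominates $\alpha P_\theta$. Suppose also that under $D$ the variable $x_v$ has conditional mean $0$ and conditional variance $1$, given the visible part. Let $(g_0,g_1)'$ be a unit top eigenvector of $\Gamma_\theta$. Integrating the nonnegative function $\one_A(g_0+g_1x_v)^2$ gives
\begin{equation}\label{dom}
D(A)\ge\alpha Q_\theta(A).
\end{equation}
So $\Lambda_\theta$ is a lower bound for the factor by which the outliers must inflate the visible distribution in order to conceal $hv$.

\st{Lemma 3.1} \tb{(i)} In (M2), $\Lambda_\theta$ is a constant, and $\Lambda_\theta\ge1+h$.

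\tb{(ii)} In (M1), $\Lambda_\theta$ is an even function of $s=r-a'x_U$. Moreover $\Lambda_\theta\ge1$ and $E_\theta\Lambda_\theta\ge G(h/\vsg)$.

\st{Proof:} In (M2) the quadratic form $\Gamma_\theta$ takes the value $1+h+h^2/2$ at $(1,1)'/\sqrt2$.

In (M1) put $\tan\phi=h/\vsg$ and $Z=s/(\vsg^2+h^2)^{1/2}$. Then $Z$ is standard normal and independent of $x_U$. Given the visible part, $x_v\sim\mathcal N(Z\sin\phi,\cos^2\phi)$. Computing the larger eigenvalue gives
\[
\Lambda_\theta=1+\frac{Z^2-1}{2}\sin^2\phi+\sin\phi\,\Big\{\Big(\frac{1+Z^2}2\Big)^2\sin^2\phi+Z^2\cos^2\phi\Big\}^{1/2}.
\]
This is even in $Z$. It is at least $1$ because $\Gamma_\theta$ has a diagonal entry equal to $1$. Jensen's inequality for the Euclidean norm yields
\[
E_\theta\Lambda_\theta-1\ge\sin\phi\,\Big(\sin^2\phi+\frac2\pi\cos^2\phi\Big)^{1/2}\ge\max\Big\{\sqrt{2/\pi}\,\sin\phi,\ \sin^2\phi\Big\}.
\]
If $\phi\le1$, then $\sin\phi\ge5\phi/6\ge\sqrt{2/\pi}\,\phi$. If $\phi\ge1$, then $\psi=\pi/2-\phi\le2/\pi$, so $\sin^2\phi\ge1-\psi^2\ge1-2\psi/\pi=2\phi/\pi$. In both cases $E_\theta\Lambda_\theta-1\ge2\phi/\pi$. \pend

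\subsection{Separating the candidates}

The lower bound (\ref{B}) comes from two opposite parameter values. The next theorem shows that surrounding a point by many candidates, each partly hidden, is no cheaper.

\st{Theorem 3.1} Let $\theta_j=(a_j,h_j,\vsg_j)$, $1\le j\le J$, be candidates, and let $c$ lie in the convex hull of $a_1,\dots,a_J$. There are disjoint sets $A_j\subset U\times\R$, each a finite Boolean combination of half-spaces, and numbers $\gamma_j\ge0$ with $\sum_j\gamma_j=1$, such that
\[
Q_{\theta_j}(A_j)\ge\gamma_j\,G\big(\|c-\theta_j\|/\vsg_j\big),\qquad 1\le j\le J .
\]

\st{Proof:} See the Appendix. \pend

\medskip
The algorithm will verify (\ref{dom}) only approximately, and the errors add up over the candidates. We therefore need to keep $J$ bounded independently of $\dim U$.

\st{Lemma 3.2} Let $\Theta$ be a finite nonempty set of candidates with $|a|\le K$, and let each have a radius $R_\theta\ge0$. Suppose that for any $J$ or fewer of them there is $c\in U$ with $\|c-\theta\|\le R_\theta$ for each. Then
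\[
\min_{c\in U}\max_{\theta\in\Theta}\big(\|c-\theta\|^2-R_\theta^2\big)\le K^2/J .
\]

\st{Proof:} By the minimax theorem, the left side is the maximum over probability measures $\pi$ on $\Theta$ of
\[
F(\pi)=E_\pi|a-E_\pi a|^2+E_\pi(h^2-R_\theta^2).
\]
Let $\pi_J$ be the empirical measure of $J$ independent draws from $\pi$. The hypothesis gives $F(\pi_J)\le0$. Also $EF(\pi_J)=F(\pi)-J^{-1}E_\pi|a-E_\pi a|^2$. Hence $F(\pi)\le K^2/J$. \pend

\st{Remarks 3.1} The cones in the proof of Theorem 3.1 are those used by Linhart (1977) to show that a segment has the least mean width for a given circumradius. Lemma 3.2 is Maurey's sampling argument; compare Adiprasito, B\'ar\'any, Mustafa and Terpai (2020). \pend

\section{A martingale trimming scheme}

\subsection{Regular samples}

We need one property of the clean data. Let $\mathcal S_L$ be the class of Boolean combinations of at most $L$ sets $\{z\in\R^\nu:q(z)>0\}$, where each $q$ is a sum of at most $L$ products of two affine functions. Let $P$ be the standard normal law on $\R^\nu$, and $\wh P$ the empirical measure of $z_1,\dots,z_{n_0}$. Call these points \emph{$(L,\eta)$-regular} if
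\begin{align}
|\wh P(S)-P(S)|&\le\eta&&\text{for all }S\in\mathcal S_L,\label{E1}\\
|\wh P\ell^2-P\ell^2|&\le\eta\,P\ell^2&&\text{for all affine functions }\ell .\label{E2}
\end{align}
If $0\le f\le Y$ and all level sets of $f$ are in $\mathcal S_L$, then (\ref{E1}) gives $|\wh Pf-Pf|\le\eta Y$.

\st{Lemma 4.1} There is $C=C(L,\eta)$ such that $n_0\ge C\nu$ independent standard normal points are $(L,\eta)$-regular with probability at least $1-Ce^{-n_0/C}$.

\st{Proof:} The value $q(z)$ is a quadratic polynomial in $2L(\nu+1)$ parameters. By Warren's bound on sign patterns (Goldberg and Jerrum (1995)), $\mathcal S_L$ has VC dimension at most $C_L\nu$. The Vapnik--Chervonenkis inequality then gives (\ref{E1}). Condition (\ref{E2}) says that $\|\wh P\,(1,z')'(1,z')-I\|_{\rm op}\le\eta$. It follows from the usual bound for sub-Gaussian sample covariance matrices (Vershynin (2018), Theorem 4.6.1), after each vector $(1,z_i')'$ is multiplied by an independent random sign. \pend

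\medskip
In the local problem we assume the following.
\begin{itemize}
\item[\tb{(A)}] We have $\ep\le\ep_0$. The clean observations are $f(z_1),\dots,f(z_{n_0})$, where the $z_i$ are $(L,\eta)$-regular and $f$ is an affine map carrying $P$ to $P_{\Delta,\sigma}$. For a known $K\ge1$, $|\Delta|\le K$ and $1/K\le\sigma\le K$.
\end{itemize}
The map $f$ may depend on the data, because regularity is uniform over affine maps. Under (A) we also write $P$ and $\wh P$ for the images of these measures under $f$.

\subsection{The scheme}

Give observation $i$ a weight $\omega_i\in[0,1]$, and let
\[
D=\frac1n\sum_{i=1}^n\omega_i\,\delta_{(x_i,r_i)} .
\]
This measure is not renormalized, so its mass is at most one. Put $H_1(t)=t$ and $H_2(t)=t^2-1$.

The scheme has as inputs a tolerance $\tau>0$, an integer $d$, and finite families $\mathcal A_l$ of subsets of $\R^l\times\R$, for $0\le l<d$. Each set is a finite Boolean combination of sets defined by quadratic inequalities. The families depend neither on the data nor on $p$. Given an orthonormal basis $v_1,\dots,v_l$ of $U$, we identify $U$ with $\R^l$, so that $\mathcal A_l$ is a family of visible sets.

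\st{Trimming scheme} Start with all $\omega_i=1$.
\begin{enumerate}
\item[\tb{(1)}] Set $l=0$ and $U=\{0\}$.
\item[\tb{(2)}] Look for $A\in\mathcal A_l$, $j\in\{1,2\}$ and a unit vector $v\perp U$ with $D[\one_AH_j(x_v)]>\tau$. If there are none, stop and return $D$ and $U$. Otherwise increase $l$ by one, record $(A_l,j_l,v_l)=(A,j,v)$, and add $v$ to the basis of $U$. Repeat this step while $l<d$.
\item[\tb{(3)}] Form the score
\begin{equation}\label{T}
T(x,r)=\sum_{l=1}^d\one_{A_l}\,H_{j_l}(x_{v_l}).
\end{equation}
Let $T_i=T(x_i,r_i)$, and let $T_*$ be the largest $|T_i|$ among observations with positive weight. Multiply each $\omega_i$ by $1-|T_i|/T_*$ and return to (1).
\end{enumerate}
For a given $A$, step (2) requires only a weighted mean vector ($j=1$) and a top eigenvector ($j=2$).

The set $A_l$ involves only $r$ and the earlier directions $v_1,\dots,v_{l-1}$. So, for standard normal $x$ independent of $r$, the sum (\ref{T}) is a martingale and has size $O(\sqrt d)$. Its integral under $D$ exceeds $\tau d$. For large $d$, therefore, almost all of the score belongs to outliers.

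\st{Theorem 4.1} Given $K$, $\tau$ and $\kappa>0$, there is $d$ with the following property. For any families $\mathcal A_0,\dots,\mathcal A_{d-1}$ there are $L$, $\eta$ and $C$ such that, under (A) with $n\ge p$, the scheme stops within $Cn^2p^2$ operations and

\tb{(i)} the clean observations have lost total weight at most $\kappa n$;

\tb{(ii)} $l=\dim U<d$, and for all $A\in\mathcal A_l$ and all unit vectors $v\perp U$,
\[
|D[\one_Ax_v]|\le\tau,\qquad D[\one_A(x_v^2-1)]\le\tau .
\]

\st{Proof:} See the Appendix. \pend

\st{Remarks 4.1} Downweighting in proportion to a score is the filter of algorithmic robust statistics; see Diakonikolas and Kane (2023). Treating a small subspace separately goes back to DKK18 and DKPP23. Diakonikolas, Iakovidis, Kane and Zarifis (2025) grow a subspace from conditional moments in order to learn multi-index models. Here the martingale score bounds the dimension of a subspace that satisfies (ii) for sets defined on \emph{that same subspace}. This is what allows the visible and hidden errors to be controlled jointly. \pend

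\section{Computation}

\subsection{The local step}

Fix $\ep_0$, $K$ and $\delta\in(0,1/3]$. Put
\begin{equation}\label{const}
B_1=B(\ep_0)+1,\quad J=\lceil K^4/\delta^2\rceil,\quad
\lambda=\frac1J\min_{0\le\ep\le\ep_0}\big\{(1-\ep)G(B(\ep)+\delta)-1\big\}>0 .
\end{equation}
Four further constants $M$, $\mu$, $\tau$ and $\kappa$, depending only on $(\ep_0,K,\delta)$, are chosen in the proof of Theorem 5.1. Then $d$ is taken from Theorem 4.1.

For each $l<d$ we prepare the following objects. None of them depends on the data or on $p$.

\emph{Candidates.} Attach to each candidate a proposed clean fraction $\alpha$. Let $\Theta_l$ be a finite set of quadruples $\theta=(a,h,\vsg,\alpha)$. Here $a$ runs over a $\mu$-net of the ball $\{a\in\R^l:|a|\le K\}$. The numbers $h$, $\vsg$ and $\alpha$ run over grids of mesh at most $\mu$, endpoints included, in $[0,K]$, $[1/K,K]$ and $[1-\ep_0,1]$. In (M2), $\vsg=1$. Give $\theta$ the radius
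\[
R_\theta=\vsg\{B(1-\alpha)+\delta\}.
\]

\emph{Conflicts.} Call $S\subset\Theta_l$ a \emph{conflict} if $1\le|S|\le J$ and
\[
\min_{c\in\R^l}\max_{\theta\in S}\big(\|c-\theta\|^2-R_\theta^2\big)>0 .
\]
Let $c$ be the minimizer, and call $\theta\in S$ \emph{active} if it attains the maximum at $c$. The first-order condition places $c$ in the convex hull of the points $a$ of the active candidates. Theorem 3.1 gives disjoint sets $A_{S,\theta}$, one for each active $\theta$. Every active $\theta$ has $\|c-\theta\|>R_\theta$, so by (\ref{const}),
\begin{equation}\label{excess}
\sum_{\theta\in S\text{ active}}\alpha_\theta\,Q_\theta(A_{S,\theta})\ge1+J\lambda .
\end{equation}

\emph{Test sets.} For $0\le k<M$ let $g_k=(\cos(\pi k/M),\sin(\pi k/M))'$. Let $I_{\theta,k}$ be the set of visible points at which $k$ is the first index maximizing $g_k'\Gamma_\theta g_k$. The entries of $\Gamma_\theta$ are polynomials of degree at most two in the visible variables. Let $\mathcal A_l$ consist of all the sets $A_{S,\theta}\cap I_{\theta,k}$.

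\st{AA1: pseudocode for the local step}

\noindent\tb{Input:} observations $(x_i,r_i)$, $1\le i\le n$.
\begin{enumerate}
\item[\tb{(1)}] Run the trimming scheme to obtain $D$ and $U$. Let $l=\dim U$.
\item[\tb{(2)}] Delete $\theta\in\Theta_l$ if it is active in some conflict $S$ for which
\begin{equation}\label{delete}
D(A_{S,\theta})\le\alpha_\theta Q_\theta(A_{S,\theta})-\lambda .
\end{equation}
\item[\tb{(3)}] Let $\wh\Delta\in U$ minimize $\max_\theta(\|c-\theta\|^2-R_\theta^2)$ over $c\in U$, the maximum being over the surviving candidates. If none survives, put $\wh\Delta=0$.
\end{enumerate}
\tb{Output:} $\wh\Delta$.

\st{Theorem 5.1} There are $L$, $\eta$ and $C$, depending only on $(\ep_0,K,\delta)$, such that under (A) with $n\ge p$, AA1 uses at most $Cn^2p^2$ operations and
\[
|\wh\Delta-\Delta|\le\{B(\ep)+3\delta\}\,\sigma .
\]

\st{Proof:} See the Appendix. \pend

\subsection{Removing the prior bound}

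AA1 needs a bound on $|\Delta|/\sigma$. We create one by adding a little noise to the data, and then iterate. Choose $K_0\ge1$ so that, for a standard normal $Z$,
\begin{equation}\label{K0}
\Pr(|Z|\le1/K_0)<\tfrac12(\tfrac12-\ep_0),\qquad \Pr(|Z|\ge K_0)<\tfrac12(\tfrac12-\ep_0).
\end{equation}
Put $\zeta=\delta/\{4K_0^3B_1(B_1+1)\}$ and $s(\beta)=\mathrm{Med}_i|y_i-x_i'\beta|$.

\st{AA2: pseudocode for the estimator}

\noindent\tb{Input:} a contaminated sample from (M1) or (M2).
\begin{enumerate}
\item[\tb{(1)}] Draw independent standard normal $\xi_1,\dots,\xi_n$, once and for all. They are scalars in (M1) and $p$-vectors in (M2).
\item[\tb{(2)}] \emph{In (M1)}, start from $\beta=\beta_{\rm init}$. Apply AA1 with $K=1/\zeta$ to the pairs $(x_i,r_i)$, where
\[
r_i=(y_i-x_i'\beta)/s(\beta)+\zeta\xi_i ,
\]
and put $\beta^+=\beta+s(\beta)\wh\Delta$. If $s(\beta^+)\le s(\beta)/2$, repeat from $\beta^+$. Otherwise put $\tilde\beta=\beta^+$ and $\tilde s=s(\beta^+)$. (If some $s(\beta)$ is zero, output that $\beta$.)

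\emph{In (M2)}, start from the coordinatewise median $\beta$ and from $\rho=K_0\sqrt p$. Put $w=\rho/(4B_1)$ if $\rho>2B_1$, and $w=0$ otherwise. Apply AA1 with $K=4B_1$ to the points $(x_i-\beta+w\xi_i)/\sqrt{1+w^2}$, and put $\beta^+=\beta+\sqrt{1+w^2}\,\wh\Delta$. If $w>0$, repeat from $\beta^+$ with $B_1+\rho/4$ in place of $\rho$. Otherwise put $\tilde\beta=\beta^+$ and $\tilde s=1$.
\item[\tb{(3)}] Let $\wh\beta$ be the LS estimator if it is unique and lies within $5K_0\delta\tilde s$ of $\tilde\beta$. Otherwise let $\wh\beta=\tilde\beta$.
\end{enumerate}
\tb{Output:} $\wh\beta$.

\st{Remarks 5.1}

\tb{(I)} Step (3) is a preliminary test, in the spirit of the distance-constrained estimators of Maronna and Yohai (2015).

\tb{(II)} In (M1) the covariance of the carriers need only be known to a small constant relative error in operator norm. Such an estimate can be obtained from $Cp$ clean carriers without responses. Indeed, the proofs use only the regularity of the vectors $(x_i',e_i,\xi_i)'$. A set in $\mathcal S_L$ depends on at most $2L^2$ linear forms. Its probabilities under $x\sim\mathcal N(0,\Sigma)$ and $x\sim\mathcal N(0,I_p)$ therefore differ by at most $C_L\|\Sigma-I_p\|_{\rm op}$. So Lemma 4.1 persists when this norm is small enough in terms of $L$ and $\eta$. \pend

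\section{Final discussions}

\noindent\tb{Relation to LST}~ Theorem 2.1 shows that the three aims of ZZ22 are compatible in (M1), even when a high breakdown point is strengthened to minimax bias. The theorem concerns a new estimator and makes no claim about LST. LST trims according to the residual alone. Our score couples the residual with the carriers, which lets it react to leverage points whose residuals are moderate.

\medskip\noindent\tb{The role of the assumptions}~ Two features of the setting appear to be indispensable. The first is that outliers are added. If the adversary may also delete observations, statistical query lower bounds indicate that error $o(\ep\sqrt{\log(1/\ep)})$ is out of reach in polynomial time, already in (M2) (Diakonikolas, Kane and Stewart (2017)). The second is some knowledge of the covariance of the carriers. Without it, bounds of the same type indicate that error $o(\sigma\sqrt\ep)$ needs far more than linearly many observations (Diakonikolas, Kong and Stewart (2019)). See Adil, B\l asiok, Chen and Sridharan (2026) for recent work on that case. Our estimator is not affine equivariant.

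\medskip\noindent\tb{Size of the constants}~ The exponents of $n$ and $p$ in Theorem 2.1 do not depend on $\delta$ or $\ep_0$. The constant $C$ does, and it is very large, because the tables of Section 5.1 are. The result settles what is possible in polynomial time. We do not propose AA2 as a practical routine, and for very small $\ep$ the methods of DKK18 and DKPP23 have a much better dependence on the accuracy.

\medskip\noindent\tb{Open problems}~ Can the running time be made polynomial in $1/\delta$ as well? Does the result extend to (M1) with an unknown intercept, or with non-normal symmetric unimodal errors? Both extensions would require new versions of the inequalities in Section 3.

\section*{Appendix: main proofs}

Throughout, $Z$ is standard normal and $C_K$ denotes constants that depend only on $K$.

\st{Proof of Theorem 3.1}

Suppose first that $a_j=c$ for some $j$. Take $A_j=U\times\R$ and $\gamma_j=1$, and let the other sets be empty. The claim follows from Lemma 3.1, since $1+h\ge2\Phi(h)$.

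Otherwise put $t_j=|a_j-c|$ and $u_j=(a_j-c)/t_j$. The origin is in the convex hull of the $u_j$, so
\begin{equation}\label{hull}
\max_ku_k'\xi\ge0\qquad\text{for all }\xi\in U .
\end{equation}
Let $\mathcal C_j$ be the set of $\xi\in U$ for which $j$ is the first index maximizing $u_k'\xi$. Let $\gamma_j=\Pr(\xi\in\mathcal C_j)$, where $\xi$ is standard normal on $U$. We claim that for every nonnegative nondecreasing $F$,
\begin{equation}\label{cone}
E\big[F(u_j'\xi)\one_{\mathcal C_j}(\xi)\big]\ge\gamma_j\,EF(|Z|).
\end{equation}
A repeated direction has an empty cone, so we may assume that the $u_k$ are distinct. Write $\xi=Zu_j+\xi^\perp$ with $\xi^\perp\perp u_j$. Up to a null set,
\[
\mathcal C_j=\{Z\ge b(\xi^\perp)\},\qquad b(\xi^\perp)=\max_{k\ne j}\frac{u_k'\xi^\perp}{1-u_k'u_j}.
\]
By (\ref{hull}), $b(\xi^\perp)\ge0$. A standard normal variable conditioned to exceed a nonnegative number is stochastically at least as large as $|Z|$. Conditioning on $\xi^\perp$ proves (\ref{cone}).

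Now fix $j$, and drop it from $t_j$, $h_j$, $\vsg_j$ and $\theta_j$.

\emph{Model (M2).} Take $A_j=\{x_U-c\in\mathcal C_j\}$. By (\ref{cone}),
\[
P_\theta(A_j)=E\big[e^{tu_j'\xi-t^2/2}\one_{\mathcal C_j}(\xi)\big]\ge\gamma_jEe^{t|Z|-t^2/2}=2\gamma_j\Phi(t).
\]
We have $\Lambda_\theta\ge1+h$ and $2\Phi(t)\ge1$, and $2\Phi$ has derivative less than one. Hence
\[
Q_\theta(A_j)\ge\gamma_j\{2\Phi(t)+h\}\ge2\gamma_j\Phi(t+h)\ge\gamma_jG\big(\sqrt{t^2+h^2}\big).
\]

\emph{Model (M1).} Take $A_j=\{\mathrm{sign}(r-c'x_U)\,x_U\in\mathcal C_j\}$, with $\mathrm{sign}(0)=1$. Under $P_\theta$ we have $r-c'x_U=t\,u_j'x_U+s$, where $s\sim\mathcal N(0,\vsg^2+h^2)$ is independent of $x_U$. The map $(x_U,s)\mapsto(-x_U,-s)$ preserves both the law and $\Lambda_\theta$. Therefore
\[
Q_\theta(A_j)=E\big[F(t\,u_j'x_U)\one_{\mathcal C_j}(x_U)\big],\qquad F(w)=2E_\theta\big[\Lambda_\theta\one\{s>-w\}\big].
\]
The function $F$ is nondecreasing. For $w\ge0$, Lemma 3.1 gives
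\[
F(w)=E_\theta\Lambda_\theta+E_\theta\big[\Lambda_\theta\one\{|s|<w\}\big]\ge G(h/\vsg)+\Pr(|s|<w).
\]
Define angles in $[0,\pi/2)$ by
\[
\tan\phi=\frac h\vsg,\qquad\tan\psi=\frac t{\sqrt{\vsg^2+h^2}},\qquad\tan\chi=\frac{\sqrt{t^2+h^2}}\vsg .
\]
For $Z$ independent of $s$ we have $\Pr(|s|<t|Z|)=2\psi/\pi$. So (\ref{cone}) gives
\[
Q_\theta(A_j)\ge\gamma_j\{1+2(\phi+\psi)/\pi\}.
\]
Finally $\cos\chi=\cos\phi\cos\psi\ge\cos(\phi+\psi)$. Thus $\chi\le\phi+\psi$, which is the required inequality. \pend

\st{Proof of Theorem 4.1}

Assertion (ii) is the stopping rule, applied to both $v$ and $-v$.

Each execution of step (3) turns at least one positive weight into zero, so there are at most $n$ executions. Between two of them there are at most $d$ searches. Each search costs $O(np^2)$ for each set in $\mathcal A_l$. This proves the bound on the cost.

To prove (i), consider any function $T$ of the form (\ref{T}), with orthonormal $v_l$ and with $A_l$ a set from $\mathcal A_{l-1}$ in the coordinates $(x_{v_1},\dots,x_{v_{l-1}},r)$. The bounds below are uniform over all such functions, so they apply to the one selected from the data.

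Let $P^*$ be the law under which $x\sim\mathcal N(0,I_p)$ is independent of $r$, and $r$ has the same marginal as under $P$. Under $P^*$ the summands of $T$ are martingale differences with variance at most $2$. Thus $P^*T^2\le2d$. The likelihood ratio $dP/dP^*$ has second moment $1+|\Delta|^2/\sigma^2$ in (M1), and $\exp(|\Delta|^2)$ in (M2). By the Cauchy--Schwarz inequality,
\[
P|T|\le C_K\sqrt d .
\]
Choose $d$ so large that $C_K\sqrt d+1\le\kappa\tau d$.

Next we pass from $P$ to $\wh P$. We have $|T|\le F$, where $F=\sum_{l\le d}(1+x_{v_l}^2)$. For any $Y>0$,
\[
\wh P|T|\le\wh P(|T|\wedge Y)+\wh PF-\wh P(F\wedge Y).
\]
As subsets of $z$-space, the level sets of $|T|$ and of $F$ belong to $\mathcal S_L$, for an $L$ that depends only on $d$ and the families. Conditions (\ref{E1}) and (\ref{E2}) give
\[
\wh P|T|\le P|T|+P(F-Y)_++2\eta Y+\eta PF\le P|T|+C_Kd^2/Y+2\eta Y+C_K\eta d .
\]
Take $Y$ large and then $\eta$ small, so that the last three terms sum to at most one. Then $\wh P|T|\le\kappa\tau d$.

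Whenever step (3) is reached, $DT>\tau d$. Therefore
\[
\sum_{i\text{ clean}}\omega_i|T_i|\le n_0\wh P|T|\le\kappa\,n\tau d\le\kappa\sum_{i=1}^n\omega_i|T_i| .
\]
So at most a fraction $\kappa$ of the weight removed in that step comes from clean observations. The total weight ever removed is at most $n$, which proves (i). \pend

\st{Proof of Theorem 5.1}

\emph{Step 1: the survivors contain no conflict.} Let $S$ be a conflict. The sets $A_{S,\theta}$ are disjoint, there are at most $J$ of them, and $D$ has mass at most one. By (\ref{excess}), some active $\theta$ satisfies (\ref{delete}) and is deleted.

\emph{Step 2: a candidate near the truth survives.} Write $\Delta=\Delta_U+\Delta^\perp$ with $\Delta^\perp\perp U$. Choose $\theta=(a,h,\vsg,\alpha)\in\Theta_l$ with
\[
|a-\Delta_U|\le\mu,\qquad0\le|\Delta^\perp|-h\le\mu,\qquad|\vsg-\sigma|\le\mu,\qquad0\le\alpha-(1-\ep)\le\mu .
\]
If $h>0$, put $v=\Delta^\perp/|\Delta^\perp|$. If $h=0$, interpret $hv$ as $0$. Let $P^\circ=P_{a+hv,\vsg}$. The Kullback--Leibler divergence between $P$ and $P^\circ$ is at most $C_K\mu^2$, so their total variation distance is at most $C_K\mu$.

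Let $A=A_{S,\theta}$ for a conflict $S$ in which $\theta$ is active. If $h>0$, define
\[
W=\sum_{k=0}^{M-1}\one_{A\cap I_{\theta,k}}\Big(\cos\frac{\pi k}M+x_v\sin\frac{\pi k}M\Big)^2 .
\]
If $h=0$, define $W=\one_A$; in that case $\Lambda_\theta=1$. The $k$th square equals
\[
1+x_v\sin(2\pi k/M)+(x_v^2-1)\sin^2(\pi k/M).
\]
So Theorem 4.1(ii) gives
\begin{equation}\label{up}
DW\le D(A)+2M\tau .
\end{equation}

We now bound $DW$ from below. The matrix $\Gamma_\theta$ is positive semidefinite, and some $\pm g_k$ is within angle $\pi/(2M)$ of its top eigenvector. Hence
\[
P^\circ W\ge\cos^2\{\pi/(2M)\}\,Q_\theta(A).
\]
Also $Q_\theta(A)\le C_K$ and $P^\circ W^2\le C_K$, because $x_v$ is normal with bounded mean and variance. Thus, for $Y\ge1$,
\[
P^\circ(W\wedge Y)\ge Q_\theta(A)-C_K(M^{-2}+Y^{-1}).
\]
The level sets of $W$ belong to $\mathcal S_L$ once $L$ is large enough. Since $W\ge0$, the outliers can be discarded in a lower bound. By Theorem 4.1(i), by (\ref{E1}), and by the total variation bound,
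\[
DW\ge(1-\ep)\wh P(W\wedge Y)-\kappa Y\ge(1-\ep)P^\circ(W\wedge Y)-(\kappa+\eta+C_K\mu)Y .
\]
Combining the last two displays with (\ref{up}) and with $\alpha\le1-\ep+\mu$, we get
\[
D(A)\ge\alpha Q_\theta(A)-C_K(M^{-2}+Y^{-1})-(\kappa+\eta+C_K\mu)Y-2M\tau .
\]

Now choose the constants, in the following order.
\begin{itemize}
\item Take $M$ and $Y$ so that $C_K(M^{-2}+Y^{-1})<\lambda/4$.
\item Take $\kappa$ and $\mu$ so that $(\kappa+C_K\mu)Y<\lambda/4$ and $\mu\le\delta/\{K(B_1+2)\}$.
\item Take $\tau=\lambda/(8M)$. These choices determine $d$ and the families $\mathcal A_l$.
\item Take $L$ and $\eta$ as required above and in Theorem 4.1, with $\eta Y<\lambda/4$.
\end{itemize}
Then $D(A)>\alpha Q_\theta(A)-\lambda$ for every such $A$, and $\theta$ survives.

\emph{Step 3: conclusion.} By Step 1 and Lemma 3.2, $\|\wh\Delta-\theta\|\le R_\theta+K/\sqrt J$. Since $1-\alpha\le\ep$, we have $R_\theta\le(\sigma+\mu)\{B(\ep)+\delta\}$. Since $\sigma\ge1/K$,
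\[
|\wh\Delta-\Delta|\le\|\wh\Delta-\theta\|+2\mu\le\{B(\ep)+\delta\}\sigma+\mu(B_1+2)+K/\sqrt J\le\{B(\ep)+3\delta\}\sigma .
\]
Step (2) of AA1 evaluates $D$ on a bounded number of sets. Step (3) has boundedly many possible inputs, so its answers can be tabulated in advance. Together they cost $O(np)$. \pend

\st{Proof of Theorem 2.1}

We analyze AA2 with $\delta\le1/3$ and rescale $\delta$ at the end. For a clean observation put $z_i=(x_i',e_i,\xi_i)'$ in (M1), and $z_i=((x_i-\beta_0)',\xi_i')'$ in (M2). These vectors are independent and standard normal, of dimension at most $2p+2$. By Lemma 4.1, with the stated probability they are $(L,\eta)$-regular, where $L$ and $\eta$ are as in Theorem 5.1 and also
\[
\eta\le\min\{\delta/2,\ (1/2-\ep_0)/2\}.
\]
The rest of the argument is deterministic on this event. In every call of AA1 the clean inputs are the images of the $z_i$ under one affine map.

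At least $n/2-m\ge(1/2-\ep_0)n_0$ clean observations lie weakly on each side of any sample median. By (\ref{E1}) and (\ref{K0}), the coordinatewise median in (M2) is therefore within $K_0\sqrt p$ of $\beta_0$. In the same way, in (M1), for every $\beta$,
\begin{equation}\label{scale}
\rho(\beta)/K_0\le s(\beta)\le K_0\rho(\beta),\qquad\text{where }\rho(\beta)=(\sigma^2+|\beta-\beta_0|^2)^{1/2}.
\end{equation}

\emph{The iteration in (M1).} Write $s=s(\beta)$ and $\rho=\rho(\beta)$. The local problem has parameter $\Delta=(\beta_0-\beta)/s$ and noise level $(\sigma^2/s^2+\zeta^2)^{1/2}$. By (\ref{scale}), $|\Delta|\le K_0$ and the noise level lies in $[\zeta,K_0+1]$. So (A) holds with $K=1/\zeta$. Theorem 5.1 gives
\begin{equation}\label{contract}
|\beta^+-\beta_0|\le\{B(\ep)+3\delta\}(\sigma+\zeta s)\le\{B(\ep)+3\delta\}\sigma+\frac{\delta\rho}{4K_0^2(B_1+1)} .
\end{equation}
Each round except the last halves $s$, and always $s\ge\sigma/K_0$. Hence there are at most $1+\log_2\{K_0^2\rho(\beta_{\rm init})/\sigma\}$ rounds. In the last round, (\ref{scale}) and (\ref{contract}) give
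\[
\frac\rho{2K_0^2}\le\rho(\beta^+)\le(B_1+1)\sigma+\frac\rho{4K_0^2}.
\]
So $\rho\le4K_0^2(B_1+1)\sigma$. Substituting this in (\ref{contract}) yields
\begin{equation}\label{tilde}
|\tilde\beta-\beta_0|\le\{B(\ep)+4\delta\}\sigma .
\end{equation}

\emph{The iteration in (M2).} Suppose that $|\beta-\beta_0|\le\rho$, as is true at the start. The local parameter has norm at most $\rho/\sqrt{1+w^2}\le4B_1$. Theorem 5.1 gives
\[
|\beta^+-\beta_0|\le\{B(\ep)+3\delta\}\sqrt{1+w^2}\le B_1+\rho/4 .
\]
So the bound $|\beta-\beta_0|\le\rho$ is maintained. While $\rho>2B_1$, each round multiplies $\rho$ by at most $3/4$. After $O(\log(2p))$ rounds we reach $w=0$, and that round gives (\ref{tilde}).

\emph{The last step.} In both models, (\ref{scale}) and (\ref{tilde}) give
\[
\sigma/K_0\le\tilde s\le K_0(B_1+2)\sigma .
\]
Step (3) of AA2 therefore changes the estimate by at most $5K_0^2(B_1+2)\delta\sigma$. Since $K_0$ and $B_1$ depend only on $\ep_0$, rescaling $\delta$ proves (i).

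If $m=0$, then $B(0)=0$, so $|\tilde\beta-\beta_0|\le4\delta\sigma$. By (\ref{E2}), the LS estimator is unique and lies within $\sigma\eta/(1-\eta)\le\delta\sigma$ of $\beta_0$. It is thus within $5\delta\sigma\le5K_0\delta\tilde s$ of $\tilde\beta$, and it is returned. This proves (ii).

Assertion (iii) follows from Theorem 5.1 and the bounds on the number of rounds. \pend

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adil, D., B\l asiok, J., Chen, H. and Sridharan, D. N. (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.
\item Adiprasito, K., B\'ar\'any, I., Mustafa, N. H. and Terpai, T. (2020). Theorems of Carath\'eodory, Helly, and Tverberg without dimension. \emph{Discrete Comput. Geom.} 64.
\item Adrover, J. and Yohai, V. (2002). Projection estimates of multivariate location. \emph{Ann. Statist.} 30.
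\item Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. Preprint.
\item Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. \emph{FOCS}.
\item Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A. and Stewart, A. (2018). Robustly learning a Gaussian: getting optimal error, efficiently. \emph{SODA}.
\item Diakonikolas, I. and Kane, D. M. (2023). \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press.
\item Diakonikolas, I., Kane, D. M., Pensia, A. and Pittas, T. (2023). Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. \emph{NeurIPS}.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
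\item Diakonikolas, I., Kong, W. and Stewart, A. (2019). Efficient algorithms and lower bounds for robust linear regression. \emph{SODA}.
\item Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth.
\item Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.
\item He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.} 21.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.
\item Lai, K. A., Rao, A. B. and Vempala, S. (2016). Agnostic estimation of mean and covariance. \emph{FOCS}.
\item Linhart, J. (1977). Kantenl\"angensumme, mittlere Breite und Umkugelradius konvexer K\"orper. \emph{Arch. Math.} 29.
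\item Maronna, R. A. and Yohai, V. J. (1993). Bias-robust estimates of regression based on projections. \emph{Ann. Statist.} 21.
\item Maronna, R. A. and Yohai, V. J. (2015). High finite-sample efficiency and robustness based on distance-constrained maximum likelihood. \emph{Comput. Statist. Data Anal.} 83.
\item Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. \emph{Ann. Statist.} 17.
\item Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Yohai, V. J. and Zamar, R. H. (1993). A minimax-bias property of the least $\alpha$-quantile estimates. \emph{Ann. Statist.} 21.
\item Zhu, B., Jiao, J. and Steinhardt, J. (2022). Robust estimation via generalized quasi-gradients. \emph{Inf. Inference} 11.
\item Zuo, H. and Zuo, Y. (2022). Least sum of squares of trimmed residuals regression. arXiv:2202.10329.
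\end{list}

\end{document}
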